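# THE VALUE OF FORECASTS AND THE DISCOVERY OF EFFICIENT SOLUTIONS IN FINITE-STATE INFINITE HORIZON OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider undiscounted infinite horizon problems with time-varying data, at most $n$ states per period, and finite horizon optimal costs that differ between starting states by at most $D$. The model covers deterministic problems with bounded reachability, as well as Markov decision processes and zero-sum games that satisfy these bounds. Let $\Delta_L$ be the least excess average cost attainable with an $L$-period forecast. If the data form a stationary stochastic process, we show that $\sum_L\Delta_L=O(Dn\log n)$. No uniqueness, convexity or mixing is assumed. Conversely, every nonnegative nonincreasing summable sequence is the sequence $(\Delta_L)$ of a two-state problem. We then construct a randomized forward algorithm that reads at most $4j$ periods of data before its $j$-th decision and, for every stationary law, has expected *total* regret $O(Dn\log n)$. For deterministic problems with stationary integer-valued costs, it discovers an efficient solution with probability tending to one as its initial forecast is lengthened. Linear growth of the forecast is necessary for bounded regret. For arbitrary nonrandom data, the regret bound holds on average over starting dates, although no algorithm can achieve it at every starting date.

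## 1. Introduction

A planner facing an infinite horizon must act after seeing only finitely much of the future. Two questions follow. How much is lost by forecasting only $L$ periods ahead? And can finite forecasts, suitably lengthened, recover a solution that would have been chosen with the entire future in view?

Without discounting, average cost is too weak a standard for the second question, since it overlooks any sublinear waste. Schochetman and Smith [1998] therefore studied *efficient* solutions, for which no cheaper route exists to any state that they visit. They proved that efficient solutions exist and are average optimal under a bounded reachability condition. Their forward algorithm waits until the optimal paths to all terminal states share a first decision. It is guaranteed to stop when the efficient solution is unique, but uniqueness can fail even in time-invariant equipment replacement (section 8). Wachs, Schochetman, and Smith [2011] extended efficiency to Markov decision processes. Cheevaprawatdomrong, Schochetman, Smith, and Garcia [2007] studied the problems in which finite data can determine a first decision.

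Known answers to the first question are of two kinds. The loss decays geometrically under discounting or uniform ergodicity (Alden and Smith [1992], Zhang, Nakahira, and Qu [2025]). For deterministic transitions with random costs, the corresponding forgetting of boundary conditions is the memory loss property (Mairesse [1997], Merlet [2010]). Without such forgetting, the available guarantees are of order $1/L$ per period, and this order is unimprovable when the data may be chosen against $L$ (Garg and Pichkhadze [2019]; see also Lin, Goel, and Wierman [2020]). The ordinary rolling horizon procedure need not even have vanishing loss (Müller and Grüne [2016], Schwenkel, Hadorn, Müller, and Allgöwer [2024]). Since $\sum 1/L$ diverges, these guarantees leave the total regret unbounded when the forecast grows in proportion to elapsed time.

We answer both questions without assuming that boundary conditions are forgotten. We require that the number of states, and the advantage of one starting state over another, be uniformly bounded. The central fact is that one data sequence cannot defeat forecasts of many different lengths. When the data form a stationary stochastic process, the losses are therefore *summable* in $L$. Apart from nonnegativity and monotonicity, this is the only restriction on them. The same estimate gives a randomized forward algorithm that always stops, needs no knowledge of the law of the data, and has bounded expected total regret under every stationary law. Both conclusions come from inequalities that hold for each individual data sequence. Our concern is the amount of data read, and we make no claim about running time.

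Several tools are borrowed. The survivors of section 3 are those of Viterbi decoding (Forney [1973]), and choosing at random among remaining candidates is familiar from Borodin, Linial, and Saks [1992]. Our telescoping sums resemble the entropy bounds for functions of Markov chains in Cover and Thomas [2006, section 4.5]. Section 4 uses the perturbed leader method (Kalai and Vempala [2005]), chaining (Cesa-Bianchi and Lugosi [1999]), and Poisson sampling as in Li and El Gamal [2018].

In section 2, we formulate the problem. In section 3, we treat deterministic problems by an elementary argument, which gives a bound logarithmic in the number of states. In section 4, we construct nearly consistent terminal costs for the general model. We prove summability in section 5, and bounded regret and discovery in section 6. In section 7, we establish the converse results. Finally, in section 8, we apply the theory to equipment replacement.

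## 2. Problem Formulation

Periods are indexed by $j=1,2,\dots$, and *date* $j$ is the end of period $j$. The nonempty set $S_j$ of states at date $j\ge0$ has at most $n$ elements, where $n\ge2$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

In a *deterministic problem*, a decision $y$ from a finite nonempty set $Y_j(s)$ moves the system from $s\in S_{j-1}$ to $f_j(s,y)\in S_j$ at cost $c_j(s,y)\in[0,B]$. Every state of $S_j$ is reached from some state of $S_{j-1}$. A *decision rule* $\delta$ assigns a decision to each state. It defines the operator

$$(T_j^\delta g)(s)=c_j(s,\delta(s))+g(f_j(s,\delta(s))),\qquad g\in\mathbb R^{S_j}.$$

In the *general model*, the data of period $j$ are any family of maps $T_j^\delta:\mathbb R^{S_j}\to\mathbb R^{S_{j-1}}$ that preserve order and commute with the addition of constants. For each $g$, some rule must minimize all coordinates of $T_j^\delta g$ simultaneously. We call this minimum $T_jg$, and we fix a way of breaking ties. Replacing $g(f_j(\cdot))$ by an expectation gives Markov decision processes. Allowing mixed decisions and maximizing over an opponent's actions gives zero-sum stochastic games.

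Write $T_{a,b}=T_{a+1}\circ\cdots\circ T_b$, with $T_{a,a}$ the identity. Let $E_j$ be $\mathbb R^{S_j}$ modulo constants, with norm $\|g\|=\max g-\min g$. Each $T_{a,b}$ induces a nonexpansive map from $E_b$ to $E_a$.

**Definition 2.1.** *A problem has Bounded Span, with constant $D>0$, if $\|T_{a,b}0\|\le D$ for all $a\le b$. A deterministic problem has Bounded Reachability, with constant $R$, if for every $j$, each state of $S_{j+R}$ can be reached from each state of $S_j$.*

The second property is equivalent to the one in Schochetman and Smith [1998]. Their target states may be chosen separately at each date, so their definition makes some entire state set reachable, and hence every later one. It implies Bounded Span with $D=RB$, since any optimal path can be joined within $R$ periods. For a Markov decision process with costs in $[0,B]$, one sufficient condition is that the transition laws of each period share a component of mass $p>0$, which gives $D=B/p$. **We assume Bounded Span throughout.**

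The *regret* of the rules $\delta_{a+1},\dots,\delta_b$, taken over the worst starting state, is

$$\rho_{a,b}=\max_{s\in S_a}\big(T_{a+1}^{\delta_{a+1}}\cdots T_b^{\delta_b}0-T_{a,b}0\big)(s).$$

Comparing $T_{b,c}0$ with its largest and smallest coordinates gives

$$\rho_{a,c}\le\rho_{a,b}+\rho_{b,c}+D.\tag{2.1}$$

In a deterministic problem with a given initial state, let $C_N(x)$ and $s_N(x)$ be the total cost and the state of a feasible solution $x$ at date $N$. Its *inefficiency* is

$$I(x)=\sup_N\big[C_N(x)-\min\{C_N(y):s_N(y)=s_N(x)\}\big].$$

Thus $x$ is *efficient* exactly when $I(x)=0$.

A *forward algorithm* outputs $\delta_1,\delta_2,\dots$ in order, each after reading a finite initial segment of the data. It may use random numbers that are independent of the data. It has *lookahead* $L$ in period $j$ if it chooses $\delta_j$ without reading beyond period $j+L-1$.

We say that the data form a *stationary process* if they are random, satisfy our assumptions with fixed $n$ and $D$, and have a shift-invariant law. The operators and the tie-breaking rule are assumed measurable. Realizations may vary in time and have arbitrarily long memory. For such data, define

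$$\Delta_L=\inf\ \limsup_{N}\frac1N\,\mathbb E\rho_{0,N},$$

where the infimum is over algorithms with lookahead $L$ in every period. These algorithms may depend on the law. Clearly $\Delta_1\ge\Delta_2\ge\cdots\ge0$.

Let $K_j=\{g\in E_j:\|g\|\le D\}$. The following lemma supplies a solution of the optimality equations. It is used only in the analysis, and never by an algorithm.

**Lemma 2.2.** *There exist $h_j\in K_j$ such that $h_a=T_{a,b}h_b$ in $E_a$, for all $a\le b$.*

*Proof.* By compactness and diagonalization, $T_{j,N}0$ converges in $K_j$, for every $j$, along a subsequence of horizons $N$. By continuity, the limits satisfy the equations. □

Now let $t_0<t_1<\cdots$ be dates, and let $z_k\in E_{t_k}$ for $k\ge1$. To *plan against* the terminal costs $(z_k)$ is to use, in each period $j\in(t_{k-1},t_k]$, a rule attaining $T_j(T_{j,t_k}z_k)$. The *mismatches* are

$$\varepsilon_k=\|z_k-T_{t_k,t_{k+1}}z_{k+1}\|.$$

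The next lemma shows that they control both regret and inefficiency.

**Lemma 2.3.** *If $t_{M-1}<N\le t_M$, then planning against $(z_k)$ gives*

$$\rho_{t_0,N}\le D+\|z_M\|+\sum_{k=1}^{M-1}\varepsilon_k.$$

*In a deterministic problem, the resulting path from date $t_0$ to date $N$ costs at most $\sum_{k<M}\varepsilon_k$ more than any path with the same endpoints.*

*Proof.* Choose representatives of $z_M,\dots,z_1$, in this order, so that

$$0\le z_k-T_{t_k,t_{k+1}}z_{k+1}\le\varepsilon_k.$$

Let $g=T_{N,t_M}z_M$, and let $P$ be the composition of the operators of the rules used in $(t_0,N]$. Backward induction, first with the left inequalities and then with the right, gives

$$Pg\le T_{t_0,t_1}z_1\le T_{t_0,N}g+\sum_{k<M}\varepsilon_k.$$

The first claim follows from $\|g\|\le\|z_M\|+D$. For two paths with the same endpoints, the terms in $g$ cancel, which proves the second. □

## 3. Survivors in Deterministic Problems

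In this section the problem is deterministic and has Bounded Reachability. Let $w_t(s)$ be the least cost of reaching $s\in S_t$ from $S_0$. Then $\min w_t$ is nondecreasing in $t$, and

$$w_t(s)\le\min w_t+RB.\tag{3.1}$$

Indeed, $s$ can be reached from the best state at date $t-R$, and for $t<R$ the bound is immediate.

For each state at a positive date, fix the last arc of a cheapest path to it, and call the tail of that arc its *parent*. Let $U(t,c)\subseteq S_t$ be the set of ancestors of the states of $S_c$. These are the *survivors* at date $t$ for horizon $c$. Their number $u(t,c)$ lies between $1$ and $n$. It is nonincreasing in $c$ and nondecreasing in $t$.

With a single initial state and lexicographic tie-breaking, the stopping rule of Schochetman and Smith is $u(1,c)=1$. We do not wait for this event. Instead, we follow a survivor chosen uniformly at random.

**Theorem 3.1.** *For deterministic problems with Bounded Reachability, there are algorithms $\mathcal S_L$ of lookahead $L$ such that, for all data and all $M,N$,*

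$$\sum_{L=1}^M\mathbb E\rho_{0,N}(\mathcal S_L)\le RB\big[N+3M+(4N+2M)\log n\big].$$

*If the data form a stationary process, then $\sum_L\Delta_L\le RB(1+4\log n)$.*

*Proof.* For $L<R$, use any feasible decisions. Their regret is at most $NB$.

For $L\ge R$, put $H=L-R$. We generate targets $\sigma_t$, uniform on $U(t,t+H)$, using the data through period $t+H$. Let $c=t+H$. Pair each element of $U(t-1,c)\subseteq U(t-1,c-1)$ with one of its children in $U(t,c)$, and give each pair mass $1/\max\{u(t-1,c-1),u(t,c)\}$. Complete these masses to a coupling of the two uniform distributions, and use it to draw $\sigma_t$ given $\sigma_{t-1}$.

Say that a *jump* occurs at $t$ if $\sigma_{t-1}$ is not the parent of $\sigma_t$. Since $1-x\le\log(1/x)$,

$$\mathbb P(\text{jump at }t)\le\log\frac{u(t-1,c-1)}{u(t-1,c)}+\log\frac{u(t,c)}{u(t-1,c)}.$$

Sum over $t\le N$ and $R\le L\le M$. The first term telescopes in $c$ for each fixed $t$, and the second telescopes in $t$ for each fixed $c\le N+M$. The total is at most $(2N+M)\log n$.

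The algorithm first travels to $\sigma_R$. Thereafter, from $\sigma_{t-1}$ it takes the fixed arc to $\sigma_t$ if there is no jump at $t$. Otherwise, it makes an $R$-period detour to $\sigma_{t-1+R}$, which is determined by the data through period $t+L-1$.

A fixed arc costs exactly the increase in $w$ along it. By (3.1), a detour costs at most that increase plus $2RB$. The initial trip costs at most $RB$. At the first date $N'\ge N$ at which an arc, detour or initial trip ends, $w_{N'}\le\min w_N+2RB$. Hence

$$\rho_{0,N}\le3RB+2RB\cdot\#\{\text{jumps at dates}\le N\},$$

and the first claim follows.

For stationary data, restart $\mathcal S_L$ every $N$ periods. By (2.1), $\Delta_L\le(\mathbb E\rho_{0,N}(\mathcal S_L)+RB)/N$. Sum over $L\le M$, let $N\to\infty$, and then let $M\to\infty$. □

**Remark 3.2.** With one initial state and at most $m+1$ decisions per state, Bounded Reachability allows $n=(m+1)^R$. The bound is therefore $O(R^2B\log(m+1))$, even if the state space is exponentially large in $R$.

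## 4. Nearly Consistent Terminal Costs

With random transitions or an opponent, there is no tree of cheapest paths. We replace the number of survivors by the volume of terminal costs that are compatible with a given solution of the optimality equations. In this section the data are fixed and arbitrary. We rescale costs so that $D=1$, and fix $(h_j)$ as in Lemma 2.2.

Let $\mu_c$ be normalized Lebesgue measure on $K_c$. For $0<r\le1$, the set $h_c+\frac r2(K_c-h_c)$ lies in $K_c$ and within distance $r$ of $h_c$. Hence

$$\mu_c\{g:\|g-h_c\|\le r\}\ge(r/2)^{n-1}.\tag{4.1}$$

Put

$$Q=16n,\qquad r_l=Q^{-l^2},\qquad\Psi_l=n\log(2/r_{l+1}),\qquad\omega_i=2^ir_{i-1}.$$

Then $\Psi_l\le2n(l+1)^2\log Q$, so that

$$\sum_{i\ge1}\omega_i\Psi_{i+\nu}\le C(\nu+1)^2\,n\log n,\qquad\forall\nu\ge0.\tag{4.2}$$

For $a\le c$ and $l\ge1$, define

$$\psi_l(a,c)=-\log\int\exp\big(-\|T_{a,c}g-h_a\|/r_{l+1}\big)\,d\mu_c(g).$$

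These quantities will telescope, as the logarithms of the survivor counts did.

**Lemma 4.1.** *For fixed $c$, $\psi_l(a,c)$ is nondecreasing in $a$, and $0\le\psi_l(a,c)\le\Psi_l$.*

*Proof.* By nonexpansiveness, $\|T_{a,c}g-h_a\|$ is nondecreasing in $a$. By (4.1), $\psi_l(c,c)\le1+(n-1)\log(2/r_{l+1})\le\Psi_l$. □

We next describe how to carry an estimate of $h_a$ forward to a later date $b$.

**Sampling Step.** The inputs are dates $a\le b\le c$, a precision $l\ge1$, and an anchor $q\in E_a$. Draw $g$ with density, relative to $\mu_c$, proportional to

$$W(g)=\exp\big(-\|T_{a,c}g-q\|/r_{l+1}\big)\,\mathbf 1\{\|T_{a,c}g-q\|\le r_l/2\}.$$

If $\int W\,d\mu_c=0$, take $g=0$. Output $T_{b,c}g$.

The following lemma bounds the logarithm of the success probability by a *linear* function of the increment of $\psi_l$, with no additive error.

**Lemma 4.2.** *If $\|q-h_a\|\le r_{l+1}$, then the output is within $r_l$ of $h_b$ with probability at least*

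$$\exp\big(-19[\psi_l(b,c)-\psi_l(a,c)]\big).$$

*Proof.* Put

$$u=\frac{\|T_{a,c}g-h_a\|}{r_{l+1}},\qquad u'=\frac{\|T_{a,c}g-q\|}{r_{l+1}},\qquad v=\frac{\|T_{b,c}g-h_b\|}{r_{l+1}}.$$

Then $u\le v$ and $|u-u'|\le1$. Let $H=r_l/r_{l+1}=Q^{2l+1}$, so that $W=e^{-u'}\mathbf 1\{u'\le H/2\}$, and success means $v\le H$. Since $\log Q\le Q$ and $(l+1)^2\le Q^{2l-1}$, we have $\Psi_l\le H/8$. Thus $H/2-1\ge\Psi_l+1$.

Write $Z_a=\int e^{-u}d\mu_c$ and $Z_b=\int e^{-v}d\mu_c$, and note that $Z_b\ge e^{-\Psi_l}$. Where $v\le H/2-1$, we have $W\ge e^{-v-1}$. Therefore

$$\int_{v\le H}W\,d\mu_c\ge e^{-1}\big(Z_b-e^{-(H/2-1)}\big)\ge e^{-1}(1-e^{-1})Z_b.$$

Where $v>H$ and $W>0$, we have $v-u\ge H/2-1\ge1$, and so

$$W\le e^{1-u}\le\frac{e}{1-e^{-1}}\,(e^{-u}-e^{-v}).$$

The last expression is nonnegative everywhere. Hence

$$\int_{v>H}W\,d\mu_c\le\frac e{1-e^{-1}}(Z_a-Z_b).$$

Let $x=Z_a/Z_b\ge1$. Since $e^2/(1-e^{-1})^2<19$, the success probability is at least $1/(1+19(x-1))$. By Bernoulli's inequality, this is at least $x^{-19}$. □

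**Definition 4.3.** *A review plan consists of dates $t_0<t_1<\cdots$, integer ranks $\nu_k\ge0$, and, for each $k\ge1$, a horizon $N_k\ge t_k$ and a predecessor $p(k)\in\{0,\dots,k-1\}$. We require that the horizons be nondecreasing and that $\nu_{p(k)}>\nu_k$.*

For such a plan and $i\ge1$, put

$$\Lambda_i(M)=\Psi_{i+\nu_0}+19\sum_{k=1}^M\big[\psi_{i+\nu_k}(t_k,N_k)-\psi_{i+\nu_k}(t_{p(k)},N_k)\big].$$

A *trial of level $i$* is a random sequence $\xi=(\xi_k)$ generated as follows. Draw $\xi_0$ from $\mu_{t_0}$. Obtain $\xi_k$ from the Sampling Step with dates $(t_{p(k)},t_k,N_k)$, precision $i+\nu_k$, and anchor $\xi_{p(k)}$. Call the trial *accurate through $M$* if $\|\xi_k-h_{t_k}\|\le r_{i+\nu_k}$ for all $k\le M$. By (4.1), Lemma 4.2 and successive conditioning,

$$\mathbb P(\text{accurate through }M)\ge e^{-\Lambda_i(M)}.\tag{4.3}$$

An algorithm cannot tell which trials are accurate, but it can observe mismatches. The next theorem shows that this is enough.

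**Theorem 4.4.** *For every review plan, there is a randomized procedure which produces each $z_k\in E_{t_k}$ from the data of periods in $(t_0,N_k]$, such that $\|z_k\|\le3$ and*

$$\mathbb E\sum_{k=1}^{M-1}\varepsilon_k\le2+30\sum_{i\ge1}\omega_i\Lambda_i(M),\qquad\forall M.$$

*Proof. Step 1: candidates.* For each level $i$, take independent trials $\xi^{i,1},\xi^{i,2},\dots$ and the points $\Gamma_{i,1}<\Gamma_{i,2}<\cdots$ of a unit rate Poisson process. All these objects are independent. A *selection* is a sequence $\kappa=(\kappa_i)$ of positive integers, all but finitely many of which equal $1$.

Given $\kappa$ and $k\ge1$, start from $0\in E_{t_k}$. For $i=1,\dots,k$ in turn, move in a straight line toward $\xi_k^{i,\kappa_i}$, stopping on arrival or after distance $2r_{i-1}$. Call the final point $z_k(\kappa)$. Since $\sum_{l\ge i}r_l\le\frac{32}{31}r_i$, we have $\|z_k(\kappa)\|\le3$.

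Put $d(\kappa,\kappa')=5r_{i-1}$ if the two selections first differ at level $i$, and $d(\kappa,\kappa)=0$. Then $\|z_k(\kappa)-z_k(\kappa')\|\le d(\kappa,\kappa')$. The losses

$$\ell_k(\kappa)=\|z_k(\kappa)-T_{t_k,t_{k+1}}z_{k+1}(\kappa)\|$$

therefore satisfy

$$0\le\ell_k\le7,\qquad|\ell_k(\kappa)-\ell_k(\kappa')|\le2d(\kappa,\kappa').\tag{4.4}$$

*Step 2: the procedure.* Put $\eta_i=20\omega_i$, and let $\kappa^k$ minimize

$$F_k(\kappa)=\sum_{j=1}^{k-1}\ell_j(\kappa)+\sum_i\eta_i\log\frac{\Gamma_{i,\kappa_i}}{\Gamma_{i,1}}.$$

We need only consider selections with $\kappa_i=1$ for $i>k$ and second sum at most $7k$. Almost surely there are finitely many of these, and there are no ties. Output $z_k=z_k(\kappa^k)$. This uses only the permitted data, and

$$\varepsilon_k\le d(\kappa^k,\kappa^{k+1})+\ell_k(\kappa^{k+1}).\tag{4.5}$$

*Step 3: total loss.* We have $\min F_1=0$ and $\min F_{k+1}\ge\min F_k+\ell_k(\kappa^{k+1})$. Hence $\sum_{k<M}\ell_k(\kappa^{k+1})\le\min F_M$.

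Consider the selection $\kappa$ that takes, at each level $i\le M$, the first trial accurate through $M$, and has $\kappa_i=1$ for $i>M$. For $k\le M$, every move in the construction of $z_k(\kappa)$ arrives at its destination. Thus $\|z_k(\kappa)-h_{t_k}\|\le r_k$, and

$$\sum_{k<M}\ell_k(\kappa)\le\sum_{k\ge1}(r_k+r_{k+1})\le1.$$

If $p_i$ is the probability in (4.3), then for $i\le M$ the variable $\Gamma_{i,\kappa_i}$ is exponential with rate $p_i$. Hence $\mathbb E\log(\Gamma_{i,\kappa_i}/\Gamma_{i,1})=\log(1/p_i)\le\Lambda_i(M)$. Consequently,

$$\mathbb E\sum_{k<M}\ell_k(\kappa^{k+1})\le1+\sum_i\eta_i\Lambda_i(M).\tag{4.6}$$

*Step 4: stability.* Fix $i$ and $k$, and condition on all levels other than $i$. For a possible level $i$ trial $\xi$, let $V(\xi)\in[0,7k]$ be the minimum of $F_k$ over the other coordinates, when $\xi$ is used at level $i$ and the level $i$ logarithm is omitted. The value of $\ell_k$ at this minimizer is also a function of $\xi$. The index $\kappa^k_i$ minimizes $\Gamma_{i,j}\exp(V(\xi^{i,j})/\eta_i)$ over $j$.

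By the marking and mapping theorems (Kingman [1993]), the pairs

$$\big(\Gamma_{i,j}\exp(V(\xi^{i,j})/\eta_i),\ \xi^{i,j}\big),\qquad j\ge1,$$

form a Poisson process with product intensity $dx\otimes e^{-V(\xi)/\eta_i}\,\mathbb P(d\xi)$. Let $X_1<X_2$ be its two smallest first coordinates. Then $\log(X_2/X_1)$ is a unit exponential variable. It is independent of the trial attached to $X_1$, and hence of $\ell_k(\kappa^k)$.

Every selection with $\kappa_i\ne\kappa_i^k$ has $F_k(\kappa)\ge F_k(\kappa^k)+\eta_i\log(X_2/X_1)$. Since $\ell_k\ge0$, the $i$-th coordinate can change only if $\eta_i\log(X_2/X_1)\le\ell_k(\kappa^k)$. Thus

$$\mathbb P(\kappa_i^{k+1}\ne\kappa_i^k)\le\mathbb E\ell_k(\kappa^k)/\eta_i.$$

Now $\sum_i5r_{i-1}/\eta_i=1/4$. With (4.4), this gives

$$\mathbb E\,d(\kappa^k,\kappa^{k+1})\le\tfrac14\mathbb E\ell_k(\kappa^k)\le\tfrac14\mathbb E\ell_k(\kappa^{k+1})+\tfrac12\mathbb E\,d(\kappa^k,\kappa^{k+1}).$$

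By (4.5), $\mathbb E\varepsilon_k\le\frac32\mathbb E\ell_k(\kappa^{k+1})$. The theorem now follows from (4.6). □

## 5. Value Convergence

We can now prove the first main result. All algorithms in this section and the next depend on the problem class only through $n$ and $D$.

**Theorem 5.1.** *(Summability of Forecast Losses) There are randomized algorithms $\mathcal A_L$ of lookahead $L$ such that, for every problem with Bounded Span and every $N$,*

$$\sum_{L\le\sqrt N}\frac1N\,\mathbb E\rho_{0,N}(\mathcal A_L)\le CDn\log n.$$

*If the data form a stationary process, then*

$$\sum_{L=1}^\infty\Delta_L\le\sum_{L=1}^\infty\limsup_N\frac1N\,\mathbb E\rho_{0,N}(\mathcal A_L)\le CDn\log n.$$

*In particular, $L\Delta_L\to0$.*

*Proof.* Take $D=1$. Let $\mathcal A_1$ plan against zero terminal costs at every date. By Lemma 2.3, its regret is at most $N$.

For $L\ge2$, choose $\beta=2^J$ with $2\beta\le L<4\beta$. Extend the problem to negative dates by identity operators on $S_0$, with $h_j=h_0$ for $j<0$. Divide time into *cycles* of $\beta^2$ periods, the first of which starts at a uniformly chosen date in $(-\beta^2,0]$.

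In a cycle starting at $\tau$, use the review plan

$$t_k=\tau+k\beta,\qquad N_k=t_k+\beta,\qquad 0\le k\le\beta.$$

For $k\ge1$, let $2^{\nu_k}$ be the largest power of two dividing $k$, and let $p(k)=k-2^{\nu_k}$. Put $\nu_0=J+1$. Then $\nu_{p(k)}>\nu_k$. Algorithm $\mathcal A_L$ plans against the terminal costs that Theorem 4.4 produces in the successive cycles. Its lookahead is at most $2\beta\le L$.

The mismatch at the junction of two cycles is at most $7$. By Lemma 2.3,

$$\rho_{0,N}(\mathcal A_L)\le\bar\rho_L(N):=4+\sum_{\text{cycles with }\tau<N}\Big(7+\sum_{k<\beta}\varepsilon_k\Big).$$

Suppose $L\le\sqrt N$, so that $\beta^2\le N/4$. Each integer $\tau\in(-\beta^2,N)$ starts a cycle with probability $\beta^{-2}$. All these dates, and all the horizons of their cycles, lie in the set $\mathcal I$ of integers in $(-N/4,3N/2]$. This set has at most $2N$ elements.

A review of rank $\nu$ with horizon $c$ has $t_k=c-\beta$ and $t_{p(k)}=c-(2^\nu+1)\beta$. By Lemma 4.1, its bracket in $\Lambda_i$ is at most

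$$\phi_{i,\nu}(J,c)=\psi_{i+\nu}(c-2^J,c)-\psi_{i+\nu}(c-2^{J+\nu+1},c).$$

At most $\beta2^{-\nu}$ indices $k\ge1$ have rank $\nu$. For fixed $k$, different values of $\tau$ give different horizons. Thus Theorem 4.4 yields

$$\mathbb E\bar\rho_L(N)\le4+\frac{2N}{\beta^2}\Big(9+30\sum_i\omega_i\Psi_{i+J+1}\Big)+\frac{570}\beta\sum_{i\ge1}\sum_{\nu\ge0}\omega_i2^{-\nu}\sum_{c\in\mathcal I}\phi_{i,\nu}(J,c).$$

Each $J$ corresponds to $2\beta$ values of $L$. Moreover, by Lemma 4.1, the sum over $J$ telescopes:

$$\sum_{J\ge0}\phi_{i,\nu}(J,c)\le(\nu+1)\Psi_{i+\nu}.$$

Using (4.2), we obtain

$$\sum_{2\le L\le\sqrt N}\mathbb E\bar\rho_L(N)\le4\sqrt N+CNn\log n\Big[\sum_J2^{-J}(J+2)^2+\sum_\nu2^{-\nu}(\nu+1)^3\Big]\le CNn\log n.\tag{5.1}$$

This proves the first claim.

For stationary data, all cycles that start at nonnegative dates make the same expected contribution. Hence $\mathbb E\bar\rho_L(N)/N$ converges for each $L$. Take expectations over the data in (5.1), keep finitely many terms, and let $N\to\infty$. This proves the second claim. The last holds because $(\Delta_L)$ is nonincreasing and summable. □

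## 6. A Forward Algorithm That Always Stops

We now let the forecast grow with elapsed time.

**Forward Algorithm $\mathcal G$, started at date $\tau$**

(1) Set $t_0=\tau$ and $\nu_0=1$. For $k\ge1$, set $t_k=\tau+2^{k-1}$, $N_k=\tau+2^k$, $p(k)=0$ and $\nu_k=0$. Begin with $k=1$.

(2) Read the data through period $N_k$, and compute $z_k$ as in Theorem 4.4.

(3) Solve the finite horizon problem on $(t_{k-1},t_k]$ with terminal cost $z_k$, and output its decision rules.

(4) Increase $k$ by one and return to step 2.

The rule for period $\tau+j$ depends only on the data of periods $\tau+1,\dots,\tau+4j$. The following is the second main result. In it, $\rho_{\tau,\cdot}$ is the regret of $\mathcal G$ started at $\tau$.

**Theorem 6.1.** *(Bounded Regret) Suppose the problem has Bounded Span.*

*a) For all data, $\rho_{\tau,\tau+N}\le D(11+7\log_2N)$. Hence the output is average optimal.*

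*b) For all data, and every set $\mathcal T$ of $N$ consecutive starting dates,*

$$\frac1N\sum_{\tau\in\mathcal T}\mathbb E\max_{j\le N}\rho_{\tau,\tau+j}\le CDn\log n.$$

*c) If the data form a stationary process, then*

$$\mathbb E\sup_N\rho_{0,N}\le CDn\log n.$$

*Proof.* Take $D=1$. Let $M$ be the least positive integer with $2^{M-1}\ge N$, so that $2^M<4N$. By Lemma 2.3,

$$\max_{j\le N}\rho_{\tau,\tau+j}\le4+\sum_{k<M}\varepsilon_k.\tag{6.1}$$

Since $\varepsilon_k\le7$, part a) follows.

The $k$-th bracket in $\Lambda_i(M)$ is

$$\psi_i(c-2^{k-1},c)-\psi_i(c-2^k,c),\qquad c=\tau+2^k.$$

Sum over $\tau\in\mathcal T$ and $k\le M$, and group the terms by $c$. There are at most $5N$ values of $c$. For a given $c$, each $k$ occurs at most once, so by Lemma 4.1 the terms add to at most $\Psi_i$. The average of $\Lambda_i(M)$ over $\mathcal T$ is therefore at most $\Psi_{i+1}+95\Psi_i$. By Theorem 4.4 and (4.2),

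$$\frac1N\sum_{\tau\in\mathcal T}\mathbb E\sum_{k<M}\varepsilon_k\le Cn\log n.\tag{6.2}$$

With (6.1), this proves b).

Now let the data be stationary. Since $\mathcal G$ uses no data from before its starting date, the law of its mismatches does not depend on $\tau$. Take expectations in (6.2), let $N\to\infty$, and restore the scale $D$. Monotone convergence gives

$$\mathbb E\sum_{k=1}^\infty\varepsilon_k\le CDn\log n.\tag{6.3}$$

With (6.1), this proves c). □

Let $\mathcal G_q$ be the variant, started at date $0$, that computes $z_1,\dots,z_q$ before acting and then plans against $z_q,z_{q+1},\dots$. It reads at most $\max\{2^q,4j\}$ periods before its $j$-th decision. The next result gives discovery without a uniqueness assumption.

**Corollary 6.2.** *(Discovery of Efficient Solutions) Consider a deterministic problem with Bounded Span whose data form a stationary process. Let $x^q$ be the solution produced by $\mathcal G_q$ from any initial state. Then $\mathbb E\,I(x^q)\to0$ as $q\to\infty$. If the costs are integers, then*

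$$\mathbb P(x^q\text{ is efficient})\to1,$$

*and the output of $\mathcal G$ is almost surely efficient from some date onward.*

*Proof.* By Lemma 2.3, $I(x^q)\le\sum_{k\ge q}\varepsilon_k$. By (6.3), this tends to zero in mean and almost surely. With integer costs, an inefficiency less than $1$ is zero. For the last claim, apply Lemma 2.3 from date $t_{q-1}$, where $q$ is so large that $\sum_{k\ge q}\varepsilon_k<1$. □

The rate of convergence in $q$ depends on the law, and the algorithm does not certify that its output is efficient.

## 7. Limits on Discovery

One family of deterministic problems gives all of our converse results.

**Example 7.1.** The state is a setting of $m$ binary switches, and the decision is the next setting. In each period, some of the switches are *inspected*, each against a target bit. The period costs $B$ if an inspected switch begins the period off its target, or if an uninspected switch is changed. Otherwise it costs nothing.

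Bounded Reachability holds with $R=1$. A planner who knows the future pays at most $B$ in total, since each switch can be reset freely when it is inspected.

Suppose that the targets are independent fair bits, independent of the inspection dates. Let $j<j'$ be consecutive inspections of one switch, and suppose that the decision of period $j$ is made with lookahead at most $j'-j$. The setting chosen is then independent of the next target. Hence, with probability at least $1/2$, a cost $B$ is paid during $(j,j']$.

The first converse completes the description of how the loss can depend on the length of the forecast.

**Theorem 7.2.** *A sequence $(\alpha_L)_{L\ge1}$ equals $(\Delta_L)$ for some problem with boundedly many states, Bounded Span and stationary data if and only if it is nonnegative, nonincreasing and summable. Deterministic problems with two states suffice.*

*Proof.* Necessity follows from Theorem 5.1. For sufficiency, we may assume $\alpha=\sum_L\alpha_L>0$. Take $m=1$ and $B=2\alpha$ in Example 7.1. Let the inspections form a stationary renewal process whose gap $\gamma$ satisfies $\mathbb P(\gamma\ge L)=\alpha_L/\alpha_1$.

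The probability that period $j$ has an inspection followed by a gap of at least $L$ is $\mathbb P(\gamma\ge L)/\mathbb E\gamma=\alpha_L/\alpha$. At most one gap straddles date $N$. Hence every algorithm with lookahead $L_j$ in period $j$ has

$$\mathbb E\,C_N\ge\sum_{j\le N}\alpha_{L_j}-B.\tag{7.1}$$

In particular, $\Delta_L\ge\alpha_L$.

Conversely, change the switch only at inspections, and set it to the next target whenever that target is visible. This gives $\mathbb E\,C_N\le N\alpha_L+B$, so that $\Delta_L\le\alpha_L$. □

The remaining converses concern the growth of the forecast, the role of the starting date, and the dependence on $n$.

**Theorem 7.3.**

*a) Let $L_j=o(j)$ be positive integers. There is a two-state problem with Bounded Reachability and stationary data on which every algorithm with lookahead $L_j$ in period $j$ has $\mathbb E\rho_{0,N}\to\infty$.*

*b) Suppose that a forward algorithm almost surely outputs every decision on every two-state problem with $R=1$. However far it looks ahead, there is such a problem, with nonrandom data, on which $\mathbb E\rho_{0,N}\to\infty$.*

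*c) For $n=2^m$, there is a deterministic problem with $R=1$ and stationary data for which $\sum_L\Delta_L\ge\frac14B\log_2n$. For even $n$, there is a problem with Bounded Span and stationary data for which $\sum_L\Delta_L\ge Dn/8$.*

*Proof.* a) Let $M(l)=\#\{j:L_j\le l\}$, so that $M(l)/l\to\infty$. Choose $l_k$ with $M(l_k)\ge2^kl_k$, and put

$$\alpha_L=\sum_{k\ge1}2^{-k}l_k^{-1}\mathbf 1\{L\le l_k\}.$$

This sequence is nonincreasing and has sum $1$, while $\sum_j\alpha_{L_j}=\infty$. Apply (7.1).

b) Use one switch. We choose inspection periods $1=j_1<j_2<\cdots$ and their targets inductively. Given the first $k$ of them, run the algorithm on the problem with no further inspections. Choose $j_{k+1}$ so large that, with probability at least $1/2$, the first $j_k$ decisions are made without reading period $j_{k+1}$. On this event, those decisions are unaffected by the data from period $j_{k+1}$ onward.

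Now choose the target at $j_{k+1}$ so that, with probability at least $1/4$, this event occurs and the setting at date $j_k$ is wrong. In the resulting problem, every interval $(j_k,j_{k+1}]$ has expected cost at least $B/4$.

c) Use $m$ switches, and inspect switch $i$ every $2^i$ periods, with a uniformly random phase. By Example 7.1, $\Delta_L\ge B2^{-i-1}$ for $L\le2^i$. Each range $2^{i-1}<L\le2^i$, for $i=1,\dots,m$, thus contributes at least $B/4$.

For the second claim, take the disjoint union of the $m$ one-switch problems. It has $n=2m$ states and Bounded Span with $D=B$. Since regret is taken over the worst starting state, the same lower bounds on $\Delta_L$ hold. □

Thus the dependence on $n$ is of the right order in Theorem 3.1, and is within a factor $\log n$ of the right order in Theorem 5.1.

## 8. Application to Equipment Replacement

Consider the serial replacement model of Schochetman and Smith [1998, section 8]. In each period, the machine in service is either kept or exchanged for one of at most $m$ types. No machine lasts more than $R\ge2$ periods. Prices, operating costs and salvage values may change with time, provided that the costs of each period lie in an interval of length $B$. Subtracting a constant in each period puts them in $[0,B]$.

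The state is the type and age of the machine, so we may take $n=mR$. Bounded Reachability holds by their Theorem 8.4. Theorems 3.1 and 6.1 and Corollary 6.2 now give the following.

**Theorem 8.1.** *Under arbitrary technological change within these bounds, $\mathcal G$ produces an average optimal replacement schedule. Its expected $N$-period regret, averaged over any $N$ consecutive starting dates, is at most $CmR^2B\log(mR)$.*

*If the data form a stationary process, then the same bound holds for $\mathbb E\sup_N\rho_{0,N}$, and*

$$\sum_L\Delta_L\le RB\big(1+4\log(mR)\big).$$

*If, in addition, the costs are integers, then $\mathcal G_q$ produces an efficient schedule with probability tending to one as $q\to\infty$.*

The final example shows that these conclusions reach problems on which waiting for agreement fails.

**Example 8.2.** There are two types of machine, each with life $2$ and no salvage value. Type 1 has price $4$ and costs nothing to operate. Type 2 has price $100$ and costs $3$ per period to operate. We begin with a type 2 machine that has one period of life remaining.

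Suppose that a type 1 machine is to be bought in period $N$. If $N$ is odd, the cheapest route replaces the initial machine at once, and spends $2(N-1)$ before period $N$. If $N$ is even, the cheapest route keeps it, and spends $3+2(N-2)$ rather than $2N$.

At every horizon $N\ge2$, the two type 1 states therefore require different first decisions. Both "replace in the odd periods" and "keep, then replace in the even periods" are efficient, although only one type has least average cost. The stopping rule of Schochetman and Smith is never met. The data, however, are constant and integer-valued. By Theorem 8.1, $\mathcal G_q$ stops at every decision and outputs an efficient schedule with probability tending to one.
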